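\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Order barriers for nonlinear filters with point process observations,
and the price of adapting to the jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how well a filter with Wiener and point process
observations can be approximated from the exact jump times and $n$ polynomial
functionals of the continuous observation, such as iterated integrals. The
functionals have bounded degree and are chosen without looking at the
continuous observation. The model is strongly parabolic, with smooth bounded
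coefficients, constant observation noise matrices, a generic smooth initial
density and a finite commutator index $k$. We first show that iterated
integrals of any fixed length on a uniform grid give at most the order
$k+\frac12$, and that this order is attained. We have $k=0$ exactly when the
jump intensity varies along the common noise. In that case the half order of
Zhang, Zou, Chai and Cao cannot be improved, even for a scalar observation. We
then allow the functionals to be chosen after a message about the jump times.
If the message has entropy at most $\theta\log_2n$ and the degree is large
enough, the optimal order is exactly $(k+\frac12)(1+\theta/\nu)$, where $\nu$
is the expected number of jumps. A message of fixed length $\theta\log_2n$ does
not raise the order at all.
\end{abstract}

\noindent\textbf{Keywords:} nonlinear filter, point process, order barrier,
jump-adapted scheme, iterated integrals

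\section{Introduction}\label{sec1}

Nonlinear filtering recovers the hidden state of a random system from partial
observations. In credit risk and other applications the data arrive in two
streams: a continuous process $Y$ perturbed by Wiener noise, and a counting
process $Z$ whose intensity depends on the state. The conditional density is
obtained from a Zakai equation driven by both streams. A time discretized
method replaces the path of $Y$ by finitely many numbers, and we ask how much
accuracy this must cost.

Several upper bounds are known. Without jumps, Picard \cite{Pic} and Gy\"ongy
and Krylov \cite{GK} proved first order convergence, and Crisan and
Ortiz-Latorre \cite{CO} reached every order for independent noises. With jumps,
Frey, Schmidt and Xu \cite{FSX} proved the convergence of Galerkin
approximations. Zhang, Zou, Chai and Cao \cite{ZZCC} allowed correlated Wiener
noises and gave the mean square order $\frac12$ for a splitting-up scheme built
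from the increments of $Y$ and $Z$. For jump diffusions, the high order schemes
in \cite{PB} use the Wiener path at the jump times, through either a
jump-adapted grid or mixed iterated integrals.

Lower bounds go back to Clark and Cameron \cite{CC}, who showed that increments
determine the L\'evy area only to order $\frac12$. Dickinson \cite{Dic}
extended this to linear functionals. Two later results are closest to ours.
Przyby{\l}owicz, Schwarz and Sz\"olgyenyi \cite{PSS} proved the same barrier
for the mixed Wiener--Poisson area and point evaluations of both processes.
Hofmann and M\"uller-Gronbach \cite{HM} showed that multiple It\^o integrals do
not raise the order $\frac12$ for approximating the whole path of a scalar
diffusion. These results do not treat filters, general polynomial functionals
or partial knowledge of the jump times.

We make two contributions. Both assume \textbf{H1}--\textbf{H3} below: smooth
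bounded coefficients, constant observation noise matrices, strong parabolicity,
a finite commutator index $k$ and a generic initial density. First, we show
that $k+\frac12$ is the best order for methods that use the entire path of $Z$
and the iterated integrals of $Y$, up to any fixed length, on a uniform grid
(Theorem~\ref{thm:grid}). Every value of $k$ occurs. The barrier is $\frac12$
when the intensity varies along the common noise, and $\frac32$ for typical
models with independent noises. Second, we determine what it costs to pass the
barrier (Theorem~\ref{thm:main}). A message about $Z$, which we call a notice,
may be used to select any $n$ polynomial functionals of $Y$ of fixed,
sufficiently large degree. If the notice has entropy at most $\theta\log_2n$,
the optimal order is
\[
\Big(k+\frac12\Big)\Big(1+\frac{\theta}{\nu}\Big),\qquad \nu=EZ_T .
\]
If it has fixed length $\theta\log_2n$, the optimal order remains $k+\frac12$
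for every $\theta$. This describes the range between fixed grids and
jump-adapted methods. The lower bounds hold in probability, for a single
conditional expectation, and for arbitrary measurable processing of the exact
real data.

Exact nonlinear data rule out both Gaussian conditioning and a count of bits.
We use instead a decoupling inequality for polynomial maps
(Lemma~\ref{lem:dec}). Its volume estimate, by restriction to a subvariety and
B\'ezout's theorem, follows an idea from tame geometry \cite{YC}. The use of
commutators of the Zakai operators goes back to Brockett and Clark \cite{BC}.
The exchange between notice and data is analogous to the trade-offs of
asymmetric communication complexity \cite{MNSW}. A gap between fixed length and
entropy coding of jump processes was found by Aurzada, Dereich, Scheutzow and
Vormoor \cite{ADSV}.

Section~\ref{sec2} describes the model, the index and the admissible
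approximations. In Section~\ref{sec3} we construct a scheme and estimate its
error. Section~\ref{sec4} contains the lower bounds and the main results, and
Section~\ref{sec5} computes the index in examples.

\section{The filtering model and its commutator index}\label{sec2}

In this section we fix the assumptions, recall the Zakai equation and specify
the information that an approximation may use.

\subsection{A model with correlated noise and jump observations}

On $[0,T]$ let the signal $X_t\in\R^d$ and the observation $Y_t\in\R^q$ satisfy
\[
dX_t=g(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad
dY_t=h(X_t)\,dt+b\,dW_t+\tilde b\,d\tilde W_t,\qquad Y_0=0,
\]
where $X_0$ and the standard Wiener processes $W,\tilde W$ are independent.
Given these, $Z$ is a Poisson process with intensity $\lambda(X_t)$. We write
$\nu=EZ_T$ and assume the following.
\begin{itemize}
\item[\textbf{H1}] The functions $g,\sigma,h,\lambda$ are bounded with bounded
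derivatives of all orders, and $\inf\lambda>0$. The density $p_0$ of $X_0$ is a
Schwartz function.
\item[\textbf{H2}] The matrix $\sigma\sigma^T$ is uniformly positive definite.
The matrices $b,\tilde b$ are constant, $bb^T+\tilde b\tilde b^T=I$, and
$\tilde b\tilde b^T$ is positive definite.
\end{itemize}
Let $\beta_i$ be the columns of $\beta=\sigma b^T$. Since $\|b\|<1$, the matrix
$\sigma\sigma^T-\beta\beta^T$ is uniformly positive definite. This is strong
parabolicity.

\subsection{The Zakai equation and its solution operators}

Let $\mathcal L$ be the generator of $X$, and set
\[
B_0=\mathcal L^\star-\lambda+1,\qquad
B_if=h_if-\operatorname{div}(\beta_if),\quad 1\le i\le q .
\]
There is a measure $\tP$, equivalent to $P$, under which $Y$ is a standard
Wiener process and $Z$ is an independent Poisson process of rate one. The
unnormalized conditional density solves
\begin{equation}\label{eq:zakai}
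dp(t)=B_0p(t)\,dt+\sum_{i=1}^qB_ip(t)\,dY^i_t+(\lambda-1)p(t-)\,dZ_t,
\qquad p(0)=p_0;
\end{equation}
see \cite[Section 2.2]{ZZCC}. The filter at time $T$ has density
$\pi=p(T)/(p(T),1)$, and $(p(T),1)>0$ is the density of $P$ with respect to
$\tP$ on the $\sigma$-field of the observations.

Let $\HH_\alpha$ be the space with norm
$\|f\|_\alpha=\|(1+|x|^2)^{d/2}f\|_{H^\alpha(\R^d)}$, so that
$\HH_0\subset L^1\cap L^2$. For random $f$ put
$\tn{f}_\alpha=(\tE\|f\|_\alpha^4)^{1/4}$. Denote by $U(t,s)$ the solution
operator of \eqref{eq:zakai} without the jump term. A strongly parabolic linear
equation with smooth bounded coefficients has a unique solution, and all
moments of its $H^\alpha$ norm are controlled by the $H^\alpha$ norm of the
initial value \cite{RL,GK}. Conjugation by the weight preserves this class of
equations. Thus $\tn{U(t,s)f}_\alpha\le C_\alpha\|f\|_\alpha$ for every integer
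$\alpha\ge0$.

We identify $Z$ with its set of jump times. Under $\tP$, given $Z_T=m$, this
set has the uniform law $\mu_m$ on $\Sigma_m=\{0<\tau_1<\dots<\tau_m<T\}$. If a
fixed set $z$ has the points $\tau_1<\dots<\tau_m$ in $(s,t]$, the solution
operator of \eqref{eq:zakai} is
\begin{equation}\label{eq:S}
S^z(t,s)=U(t,\tau_m)\lambda\cdots\lambda U(\tau_1,s),\qquad
\tn{S^z(t,s)f}_\alpha\le C_\alpha^{m+1}\|f\|_\alpha .
\end{equation}
Such bounds apply conditionally when $f$ depends on $Y$ up to time $s$. We
write $p^z(t)=S^z(t,0)p_0$ and $p^z=p^z(T)$.

\subsection{The commutator index}

Define
\[
A=B_0-\frac12\sum_{i=1}^qB_i^2,\qquad \Lambda_0=\lambda,\qquad
\Lambda_{j+1}=[\Lambda_j,A].
\]
The \emph{index} of the model is
\[
k=\inf\{j\ge0:\ [\Lambda_j,B_i]\neq0\text{ for some }1\le i\le q\}.
\]
When $k<\infty$, we put $\gamma=k+\frac12$ and $K_i=[\Lambda_k,B_i]$, and we
number the components of $Y$ so that $K_1\ne0$. The lower bounds need one more
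assumption.
\begin{itemize}
\item[\textbf{H3}] The index is finite, and $K_1(\lambda^jp_0)$ and
$\lambda^{j+1}p_0$ are linearly independent for every integer $j\ge0$.
\end{itemize}

\begin{lemma}\label{lem:generic}
Assume \textbf{H1}, \textbf{H2} and $k<\infty$. Then \textbf{H3} holds for a
dense $G_\delta$ set of Schwartz densities $p_0$. If $K_1$ is a multiplication
operator, it holds for every strictly positive $p_0$.
\end{lemma}

\begin{proof}
We first show that $K_1$ is not a constant multiple of $\lambda$. The map
$\partial=[\,\cdot\,,A]$ is a derivation. Induction on $e$ therefore gives
$[\Lambda_j,\partial^eB_1]=(-1)^e[\Lambda_{j+e},B_1]$ for $j+e\le k$. Hence
$K_1=[\lambda,\Gamma]$, where $\Gamma=(-1)^k\partial^kB_1$ has smooth bounded
coefficients. If $K_1=c\lambda$, then $[\lambda^j,\Gamma]=jc\lambda^j$ for all
$j$. Apply this to the function $1$ and integrate against
$\omega(x)=\exp(-\sqrt{1+|x|^2})$. We obtain
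\[
j|c|\,(\lambda^j,\omega)\le
\big(\|\Gamma1\|_\infty+\|\omega^{-1}\Gamma^\star\omega\|_\infty\big)
(\lambda^j,\omega).
\]
So $c=0$, contrary to $K_1\ne0$. This proves the second assertion.

Suppose every Schwartz density were an eigenfunction of $\lambda^{-1}K_1$.
Averaging two densities shows that the eigenvalues would agree, and then
$K_1=c\lambda$. So, for each $j$, the continuous quadratic map
$f\mapsto K_1(\lambda^jf)\wedge\lambda^{j+1}f$ is nonzero at some density,
where $f\wedge f'=f\otimes f'-f'\otimes f$. It has at most two zeros on any
segment ending at that density. Its zero set is thus closed and nowhere dense,
and Baire's theorem applies.
\end{proof}

\subsection{Records and notices}

A \emph{record} of size $n$ and degree $D$ is a list of at most $n$ functionals
of $Y$, each in the sum of the Wiener chaoses of order at most $D$ under $\tP$.
Examples are values of $Y$, Wiener integrals, and iterated integrals of length
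at most $D$ over arbitrary intervals. Some restriction on the functionals is
needed, because a single Borel functional can encode the whole path.

A \emph{notice} is a Borel function $\mathsf s(Z)$ with countably many values.
Its entropy is measured in bits under $P$. An \emph{approximation} consists of
a notice, a record $R_s$ for each value $s$, and an output that is a Borel
function of $(Z,R_{\mathsf s(Z)})$. The output may always use the exact jump
times. Only the choice of the record is restricted to the notice. For outputs
$\hat p$ and $\hat\pi$ we consider the two errors
\begin{equation}\label{eq:errors}
\big(\tE\|p(T)-\hat p\|_{L^2}^2\big)^{1/2}
\qquad\text{and}\qquad E\|\pi-\hat\pi\|_{L^1}.
\end{equation}
The first is the error used in \cite{ZZCC}. The scheme of that paper has a
constant notice and a record of degree one.

\section{A conditional expectation scheme and error estimation}\label{sec3}

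In this section we assume \textbf{H1}, \textbf{H2} and prove the upper bounds.
We take $k<\infty$; the case $k=\infty$ is covered by a remark at the end.

\subsection{The approximate solution}

Put $Y^0_t=t$. For a word $w=(w_1,\dots,w_j)$ in the letters $0,\dots,q$, let
\[
I^w(s,t)=\int_{s<s_1<\dots<s_j<t}dY^{w_1}_{s_1}\cdots dY^{w_j}_{s_j},\qquad
B_w=B_{w_j}\cdots B_{w_1},
\]
with It\^o integrals and $I^\emptyset=1$. The \emph{weight} $|w|$ counts each
zero twice and each other letter once. Let $L_\ell$ be the number of words of
weight at most $\ell$.

Take a partition $0=t_0<\dots<t_N=T$ into cells $(t_{r-1},t_r]$ of lengths
$\delta_r$. Set
\[
M_r=(I^w(t_{r-1},t_r))_{|w|\le\ell},\qquad M=(M_1,\dots,M_N).
\]
Then $M$ is a record of size $NL_\ell$ and degree $\ell$. The partition may
depend on a notice. Our approximation is
\begin{equation}\label{eq:scheme}
\hat p=\tE(p(T)\mid Z,M),\qquad \hat\pi=\hat p/(\hat p,1).
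\end{equation}
The next lemma reduces its error to local errors.

\begin{lemma}\label{lem:mart}
Fix $z$ and the partition. For each $r$ let $M'_r$ be a function of the
increments of $Y$ in cell $r$. Let $E_r$ be the conditional expectation under
$\tP$ given $M'_1,\dots,M'_N$ and $Y|_{[0,t_r]}$. If
$\tilde p_r\in L^2(\tP;\HH_0)$ is a function of $M'_r$ and $Y|_{[0,t_{r-1}]}$,
then
\begin{equation}\label{eq:mart}
p^z-E_0p^z=\sum_{r=1}^N(E_r-E_{r-1})
\big[S^z(T,t_r)\big(p^z(t_r)-\tilde p_r\big)\big],
\end{equation}
and the terms are orthogonal in $L^2(\tP;\HH_0)$.
\end{lemma}

\begin{proof}
The terms are martingale differences, and without $\tilde p_r$ the sum
telescopes. By independence of increments, $E_r[S^z(T,t_r)\tilde p_r]$ is a
function of $\tilde p_r$ and $M'_{r+1},\dots,M'_N$. It is therefore unchanged
by $E_{r-1}$, so $\tilde p_r$ contributes zero.
\end{proof}

\subsection{Local expansion}

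For a time $\tau$ in a cell $(s,s+\delta]$, define the Gaussian variables
\begin{equation}\label{eq:zeta}
\zeta^i(\tau)=\delta^{-\gamma}\int_s^\tau\frac{(\tau-t)^k}{k!}\,dY^i_t,
\qquad 1\le i\le q .
\end{equation}
A \emph{step of weight $\ell$} on this cell is an operator
$\sum_{|w|\le\ell}I^w(s,s+\delta)C_w$, where the $C_w$ are nonrandom bounded
operators from $\HH_\ell$ to $\HH_0$.

\begin{lemma}\label{lem:local}
Let $z$ have $m$ points in $(s,s+\delta]$, and write $S=S^z(s+\delta,s)$.
\begin{itemize}
\item[(i)] If $m=0$, then for each $\ell$ there is a step $\mathcal T$ of
weight $\ell$ with
$\tn{Sf-\mathcal Tf}_0\le C\delta^{(\ell+1)/2}\|f\|_{\ell+2}$.
\item[(ii)] If $m\ge1$, there is a step $\mathcal T$ of weight $2k$ with
$\tn{Sf-\mathcal Tf}_0\le C^m\delta^{\gamma}\|f\|_{2k+2}$.
\item[(iii)] If there is exactly one point $\tau$, there is a step
$\mathcal T$ of weight $2k+1$ with
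\[
\tn{Sf-\mathcal Tf-\delta^\gamma\textstyle\sum_i\zeta^i(\tau)K_if}_0
\le C\delta^{k+1}\|f\|_{2k+3}.
\]
\end{itemize}
In (i) and (iii) the operators $C_w$ are bounded uniformly in the cell and in
$\tau$.
\end{lemma}

\begin{proof}
We may take $s=0$. Introduce the formal series
$\mathbf U(t,t')=\sum_w\varepsilon^{|w|}I^w(t',t)B_w$. Let $[\,\cdot\,]_\ell$
denote the sum of the coefficients of $\varepsilon^0,\dots,\varepsilon^\ell$.
Iterating the equation for $U$ leaves a remainder made of iterated integrals of
$B_wU(\cdot,t')f$ with $|w|\in\{\ell+1,\ell+2\}$. The order of $B_w$ is at most
$|w|$, so the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:taylor}
\tn{U(t,t')f-[\mathbf U(t,t')]_\ell f}_\alpha
\le C(t-t')^{(\ell+1)/2}\|f\|_{\alpha+\ell+2}.
\end{equation}
This proves (i).

Let $\mathbf S=\mathbf U(\delta,\tau_m)\lambda\cdots\lambda\mathbf U(\tau_1,0)$.
Expand the leftmost factor of $S$ by \eqref{eq:taylor}. In the term indexed by
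$w$, expand the remaining product to weight $\ell-|w|$ in $\HH_{\alpha+|w|}$.
By independence of increments and induction on $m$,
\begin{equation}\label{eq:taylorS}
\tn{Sf-[\mathbf S]_\ell f}_\alpha
\le C^{m+1}\delta^{(\ell+1)/2}\|f\|_{\alpha+\ell+2}.
\end{equation}

The series $\mathbf U_t=\mathbf U(t,0)$ is invertible, and
$\mathbf U(t,t')=\mathbf U_t\mathbf U_{t'}^{-1}$. Consequently
\[
\mathbf S=\mathbf U_\delta\,\mathbf\Lambda(\tau_m)\cdots\mathbf\Lambda(\tau_1),
\qquad \mathbf\Lambda(\tau)=\mathbf U_\tau^{-1}\lambda\mathbf U_\tau .
\]
Each coefficient of these series lies in a finite dimensional space of
differential operators. Stratonovich calculus, applied to each coefficient,
gives
\[
d(\mathbf U_t^{-1}\Lambda_j\mathbf U_t)
=\varepsilon^2\mathbf U_t^{-1}\Lambda_{j+1}\mathbf U_t\,dt
+\varepsilon\sum_{i=1}^q\mathbf U_t^{-1}[\Lambda_j,B_i]\mathbf U_t\circ dY^i_t .
\]
The last sum vanishes for $j<k$. For $j=k$ we get
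$\mathbf U_t^{-1}\Lambda_k\mathbf U_t
=\Lambda_k+\varepsilon\sum_iY^i_tK_i+O(\varepsilon^2)$.
After $k$ integrations in time,
\begin{equation}\label{eq:Lambda}
\mathbf\Lambda(\tau)=\sum_{j=0}^k\varepsilon^{2j}\frac{\tau^j}{j!}\Lambda_j
+\varepsilon^{2k+1}\delta^\gamma\sum_{i=1}^q\zeta^i(\tau)K_i
+O(\varepsilon^{2k+2}).
\end{equation}
Now (ii) and (iii) follow from \eqref{eq:taylorS} with $\ell=2k$ and
$\ell=2k+1$.
\end{proof}

\subsection{Convergence of the approximate solution}

\begin{theorem}\label{thm:upper}
Assume \textbf{H1}, \textbf{H2} and $k<\infty$.
\begin{itemize}
\item[(a)] On the uniform grid with stepsize $\kappa$, and for $\ell\ge2k+1$,
both errors \eqref{eq:errors} of the scheme \eqref{eq:scheme} are at most
$C\kappa^\gamma$.
\item[(b)] Let $\theta\ge0$ and let $D\ge(2k+1)(1+\theta/\nu)$ be an integer.
For all large $n$ there is an approximation with a notice of entropy at most
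$\theta\log_2n$ and records of size $n$ and degree $D$, whose errors are at
most $Cn^{-\gamma(1+\theta/\nu)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $(p(T),1)=dP/d\tP$ on the observations,
\[
E\|\pi-\hat\pi\|_{L^1}=\tE\|p(T)-(p(T),1)\hat\pi\|_{L^1}
\le2\tE\|p(T)-\hat p\|_{L^1}.
\]
It is therefore enough to bound $\tE\|p(T)-\hat p\|_0^2$. Fix $z$ with $m$
points. Use Lemma~\ref{lem:mart} with $M'=M$ and
$\tilde p_r=\mathcal Tp^z(t_{r-1})$, where $\mathcal T$ comes from
Lemma~\ref{lem:local}(i) or (ii). By \eqref{eq:S},
\begin{equation}\label{eq:upper}
\tE\|p^z-E_0p^z\|_0^2\le C^{m+1}\Big(\sum_r\delta_r^{\ell+1}
+\sum_{r:\ \text{cell $r$ meets }z}\delta_r^{2k+1}\Big).
\end{equation}
The Poisson law has all exponential moments, so averaging over $z$ proves (a).
It also proves (b) for $\theta=0$.

Let $\theta>0$, and let $H_0<\infty$ be the entropy of $Z_T$. Divide $[0,T]$
into $N'=\lfloor2^{-H_0/\nu}n^{\theta/\nu}\rfloor$ equal windows. The notice
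reports $Z_T$ and the window of each jump. Its entropy is at most
$H_0+\nu\log_2N'\le\theta\log_2n$.

Put $\ell=D$ and $n'=\lfloor n/(5L_D)\rfloor$. Start from the uniform grid with
$n'$ cells. For each $j\le\min(m,n')$, add the points that divide the window of
the $j$th jump into $\lceil n'/j^2\rceil$ equal parts, including its endpoints.
There are at most $5n'$ cells, so the record has size at most $n$. For
$m\le n'$, the right side of \eqref{eq:upper} is at most
\[
C^{m+1}\big(n^{-D}+m\,(m^2/(nN'))^{2k+1}\big).
\]
For $m>n'$ the bound $C^{m+1}$ suffices, because its Poisson average over
$m>n'$ decays faster than any power of $n$. Averaging proves (b).
\end{proof}

\noindent\textbf{Remark.} If $k=\infty$, the series $\mathbf\Lambda(\tau)$ is
nonrandom. Lemma~\ref{lem:local}(ii) and Theorem~\ref{thm:upper} then hold with
any integer in place of $k$, and uniform grids reach every order.

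\section{Lower bounds and optimal orders}\label{sec4}

In this section we assume \textbf{H1}--\textbf{H3}. We work on the uniform grid
with $N\ge2$ cells and stepsize $\kappa=T/N$, and $M$ denotes its iterated
integrals up to a weight $\ell\ge2k+2$. The quantity to be approximated is
$F=\Psi(p(T))$, where
\begin{equation}\label{eq:Psi}
\Psi(f)=(f,\varphi)\qquad\text{or}\qquad\Psi(f)=(f,\varphi)/(f,1).
\end{equation}
The test function $\varphi$ lies in the separable Banach space
$C_0(\R^d)\cap L^2(\R^d)$, where $C_0$ denotes the continuous functions that
vanish at infinity. In the second case $F$ is the conditional expectation of
$\varphi(X_T)$. All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:key}
Assume \textbf{H1}--\textbf{H3}. For a dense set of $\varphi$ and both choices
of $\Psi$ the following holds. Given $m\ge1$, $\delta_0\in(0,1]$, $\ell$ and
$D$, there are $c,C_1,N_1>0$ such that
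\[
(\mu_m\otimes\tP)\big\{z\in\mathcal Z,\
|\Psi(p^z)-\hat F|>c\kappa^\gamma\big\}\ge c
\]
whenever $N\ge N_1$, the Borel set $\mathcal Z\subset\Sigma_m$ satisfies
$\mu_m(\mathcal Z)\ge\delta_0$, and one of these conditions holds:
\begin{itemize}
\item[(a)] $\hat F$ is a Borel function of $(z,M)$;
\item[(b)] $\mathcal Z$ is divided into at most $\Theta^m$ Borel classes, on
each class $\hat F$ is a Borel function of $z$ and of one record of size $n$
and degree $D$, and $N\ge C_1\Theta\,n\log N$.
\end{itemize}
\end{theorem}

We prepare the proof with five lemmas. The first two show that an accurate
value of $F$ reveals $\zeta^1$ at a jump time. The other three show that a
record cannot reveal $\zeta^1$ in many cells.

\subsection{Sensitivity of the filter at a jump}

For $z\in\Sigma_m$ define
\[
V_{ji}=S^z(T,\tau_j)K_i\,p^z(\tau_j-),\qquad J_{ji}=\Psi'(p^z)V_{ji}.
\]
Thus $V_{ji}$ is obtained from $p^z$ by replacing the $j$th factor $\lambda$ by
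$K_i$.

\begin{lemma}\label{lem:nondeg}
There is a dense set of $\varphi$ such that $\tP(J_{j1}\ne0)>0$ for both
choices of $\Psi$, all $1\le j\le m$, and $\mu_m$-almost every $z$.
\end{lemma}

\begin{proof}
By It\^o's formula,
$\tE[U(t,s)f\otimes U(t,s)f']=\mathcal P_{t-s}(f\otimes f')$, where
$\mathcal P$ is the semigroup on $L^2(\R^{2d})$ generated by
\[
B_0\otimes I+I\otimes B_0+\sum_{i=1}^qB_i\otimes B_i .
\]
Strong parabolicity makes this operator uniformly elliptic, so $\mathcal P$ is
analytic \cite[Section 7.2]{Paz}. Each $\mathcal P_t$ is injective, because an
analytic orbit that vanishes from some time on vanishes identically. With
$\lambda_2=\lambda\otimes\lambda$, we have
\[
\tE[K_1p^z(\tau_j-)\wedge\lambda p^z(\tau_j-)]
=(K_1\otimes\lambda-\lambda\otimes K_1)\,
\mathcal P_{\tau_j-\tau_{j-1}}\lambda_2\cdots\lambda_2\mathcal P_{\tau_1}
(p_0\otimes p_0).
\]
Tested against a function in $C_c^\infty(\R^{2d})$, this is real analytic in
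$z\in\Sigma_m$. As $z\to0$ it converges, as a distribution, to
$K_1(\lambda^{j-1}p_0)\wedge\lambda^jp_0$, which is nonzero by \textbf{H3}. It
is therefore nonzero for almost every $z$.

Applying further injective operators $\mathcal P_t$ and $\lambda_2$ gives
$\tE[V_{j1}\wedge p^z]\ne0$. So $V_{j1}$ and $p^z$ are linearly independent
with positive probability. On that event $J_{j1}=(v,\varphi)$ for a nonzero
$v\in L^1$, namely
\[
v=V_{j1}\qquad\text{or}\qquad
v=\frac{V_{j1}}{(p^z,1)}-\frac{(V_{j1},1)\,p^z}{(p^z,1)^2}.
\]
Take $\varphi=\sum_e2^{-e}\xi_e\varphi_e$, where $(\varphi_e)$ is dense in the
unit ball and the $\xi_e$ are independent standard normal variables. For each
$v\ne0$ we have $(v,\varphi)\ne0$ almost surely. By Fubini's theorem almost
every $\varphi$ has the stated property. The law of $\varphi$ has full support,
which gives density.
\end{proof}

Fix such a $\varphi$. We also need a rounded version $\bar M_r$ of $M_r$.
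Truncate each normalized integral $\kappa^{-|w|/2}I^w(t_{r-1},t_r)$ at
$\pm N^\ell$, and round it to a multiple of $N^{-\ell}$. The error is
$O(N^{-\ell})$ in $L^4$, and $\bar M_r$ takes at most $N^C$ values.

\begin{lemma}\label{lem:lin}
There are Borel functions $\bar F$ and $\bar J_{ji}$ of $(z,\bar M)$ such that,
as $N\to\infty$,
\[
\kappa^{-\gamma}\big(\Psi(p^z)-\bar F\big)
-\sum_{j=1}^m\sum_{i=1}^q\bar J_{ji}\,\zeta^i(\tau_j)\to0,
\qquad \bar J_{ji}\to J_{ji}
\]
in $\mu_m\otimes\tP$-measure.
\end{lemma}

\begin{proof}
It suffices to prove convergence in probability for fixed $z$. For large $N$
its points lie in distinct cells. Apply Lemma~\ref{lem:mart} with $M'=\bar M$
and $\tilde p_r=\bar{\mathcal T}p^z(t_{r-1})$. Here $\bar{\mathcal T}$ is the
step from Lemma~\ref{lem:local}(i) or (iii), evaluated at the rounded
integrals. By orthogonality, the cells without jumps contribute
$O((N\kappa^{\ell+1})^{1/2})=O(\kappa^{k+1})$ to \eqref{eq:mart} in
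$L^2(\tP;\HH_0)$. The cell $r$ that contains $\tau_j$ contributes
\[
\kappa^\gamma\sum_i(E_r-E_{r-1})
\big[\zeta^i(\tau_j)\,S^z(T,t_r)K_ip^z(t_{r-1})\big]+O(\kappa^{k+1}).
\]
By \eqref{eq:S} and \eqref{eq:taylor} with $\ell=0$, we have
$S^z(T,t_r)K_ip^z(t_{r-1})\to V_{ji}$ in $L^4(\tP;\HH_0)$.

Also $\bar V_{ji}:=E_0V_{ji}\to V_{ji}$ in this space. Indeed, sums of rounded
increments converge in probability to any given value of $Y$, bounded
continuous functions of finitely many values are dense, and $E_0$ is a
contraction. We may therefore put $\bar V_{ji}$ in the bracket and take it
outside the conditional expectations. With $\bar p=E_0p^z$, this gives
\[
p^z-\bar p=\kappa^\gamma\sum_{j,i}
\big(\zeta^i(\tau_j)-E_0\zeta^i(\tau_j)\big)\bar V_{ji}+o(\kappa^\gamma)
\quad\text{in }L^2(\tP;\HH_0).
\]
For almost every $z$ we have $(p^z,1)>0$ almost surely, so $\Psi$ is smooth
near $p^z$. Taylor's formula proves the lemma with
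$\bar J_{ji}=\Psi'(\bar p)\bar V_{ji}$ and
$\bar F=\Psi(\bar p)-\kappa^\gamma\sum_{j,i}\bar J_{ji}E_0\zeta^i(\tau_j)$.
\end{proof}

\subsection{The information in a polynomial record}

The next lemma says that, once $n$ suitable coordinates are discarded, $n$
polynomials are independent of the other coordinates up to a bounded factor per
coordinate. We use three classical facts.
\begin{itemize}
\item (B\'ezout) A system of $Q$ polynomial equations of degree at most $D$ in
$Q$ real unknowns has at most $D^Q$ nondegenerate solutions.
\item (Milnor \cite{Mil}) A subset of $\R^Q$ defined by polynomial equations of
degree at most $D$ has at most $(2D)^Q$ connected components.
\item (Carbery and Wright \cite[Theorem 8]{CW}) If $G$ is a standard Gaussian
vector and $f\ne0$ is a polynomial of degree at most $e$, then
$\Pr(|f(G)|\le t^e\|f(G)\|_{L^2})\le Cet$ for all $t>0$, with an absolute
constant $C$.
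\end{itemize}

\begin{lemma}\label{lem:dec}
Let $\rho\in(0,1)$, let $\Phi:\R^Q\to\R^n$ be a polynomial map of degree at
most $D$, and suppose $Q\ge\max\{1/\rho,\,n\log(n+1)\}$. Let $G$ be standard
Gaussian in $\R^Q$. There is a set $\mathcal I$ of at most $n$ coordinates such
that, for every Borel set $\mathcal A$,
\[
\Pr\big((\Phi(G),G_{\mathcal I^c})\in\mathcal A\big)
\le\rho+e^{CQ}\sup_y\Pr\big((y,G_{\mathcal I^c})\in\mathcal A\big).
\]
The constant $C$ depends only on $D$ and $\rho$.
\end{lemma}

\begin{proof}
Suppose first that the Jacobian matrix $\nabla\Phi$ has rank $n$ somewhere. In
this case we prove the inequality with an essential supremum over $y$. Let
$\mathcal B$ and $\mathcal B'$ be the closed centered balls of radii $2\sqrt Q$
and $4\sqrt Q$. For a set $\mathcal J$ of $n$ coordinates, put
$\Delta_{\mathcal J}=\det(\partial\Phi/\partial x_{\mathcal J})$. Choose
$\mathcal I$ to maximize $\sup_{\mathcal B'}|\Delta_{\mathcal J}|$, and call
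the maximum $\Delta_*>0$.

\emph{Step 1: the volume of the image.} We claim that
\begin{equation}\label{eq:vol}
\operatorname{vol}_n\Phi(\mathcal B)\le e^{CQ}\Delta_* .
\end{equation}
By Sard's theorem, the map $(x,v)\mapsto x-\nabla\Phi(x)^Tv$ from $\R^{Q+n}$ to
$\R^Q$ has a regular value $x_0$ with $|x_0|<1$. Its preimage $\mathcal M$ is a
smooth manifold of dimension $n$. Let $y\in\Phi(\mathcal B)$ be a regular value
of $\Phi$. A point $x$ of $\Phi^{-1}(y)$ nearest to $x_0$ lies in
$\mathcal B'$, and the Lagrange condition gives $(x,v)\in\mathcal M$ for some
$v$. Write $\mathcal M'=\mathcal M\cap\{x\in\mathcal B'\}$. Sard's theorem and
the area formula yield
\[
\operatorname{vol}_n\Phi(\mathcal B)
\le\int_{\mathcal M'}|d\Phi_1\wedge\dots\wedge d\Phi_n|
\le\Delta_*\sum_{\mathcal J}\int_{\mathcal M'}|dx_{\mathcal J}| .
\]
Over a regular value of the projection $x_{\mathcal J}:\mathcal M\to\R^n$, the
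points of $\mathcal M$ are nondegenerate solutions of $Q$ equations of degree
at most $D$ in the $Q$ unknowns $(x_{\mathcal J^c},v)$. There are at most $D^Q$
of them. A ball of radius $4\sqrt Q$ in $\R^n$ has volume at most
$(2\pi)^{n/2}e^{8Q}$, and there are at most $2^Q$ sets $\mathcal J$. This
proves \eqref{eq:vol}.

\emph{Step 2: the chosen minor is rarely small.} The degree of
$\Delta_{\mathcal I}$ is at most $nD$. Mehler's formula with parameter
$\frac12$ gives, for the orthonormal Hermite polynomials,
\[
\sum_{|\alpha|\le nD}H_\alpha(x)^2\le2^{nD}(4/3)^{Q/2}e^{|x|^2/3}.
\]
By the Cauchy--Schwarz inequality,
$\Delta_*\le e^{CQ}\|\Delta_{\mathcal I}(G)\|_{L^2}$. Apply the
Carbery--Wright inequality with $t$ a small multiple of $\rho/(nD)$. Then
$t^{nD}\ge e^{-CQ}$, since $n\log(n+1)\le Q$. Chebyshev's inequality gives
$\Pr(G\notin\mathcal B)\le2/(9Q)\le\rho/2$. Thus, for a suitable $C$, the event
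\[
\mathcal E=\{G\in\mathcal B,\ |\Delta_{\mathcal I}(G)|\ge e^{-CQ}\Delta_*\}
\]
has probability at least $1-\rho$.

\emph{Step 3: change of variables.} Fix $x_{\mathcal I^c}$ and apply the area
formula to $x_{\mathcal I}\mapsto\Phi(x)$. Each value has at most $D^n$
nondegenerate preimages, and the Gaussian density is at most one. Integrating
then over $x_{\mathcal I^c}$, we get
\[
\Pr\big(\mathcal E,\ (\Phi(G),G_{\mathcal I^c})\in\mathcal A\big)
\le\frac{D^ne^{CQ}}{\Delta_*}\int_{\Phi(\mathcal B)}
\Pr\big((y,G_{\mathcal I^c})\in\mathcal A\big)\,dy .
\]
Together with \eqref{eq:vol}, this settles the case of full rank.

\emph{Step 4: lower rank.} Let the maximal rank be $n'<n$. The case $n'=0$ is
trivial. Otherwise choose $n'$ components $\Phi'$ of $\Phi$ with maximal rank
$n'$. On the fibre over a regular value $y'$ of $\Phi'$ we have
$\ker\nabla\Phi=\ker\nabla\Phi'$. So $\Phi$ is constant on each component of
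that fibre, and takes at most $(2D)^Q$ values there. Listed in lexicographic
order, these values are semialgebraic functions of $y'$. Define $\mathcal A'$
by letting its section at $y'$ be the union of the sections of $\mathcal A$ at
these values. Over the null set of critical values, let the section be the
whole space. The full rank case, applied to $\Phi'$ and $\mathcal A'$, proves
the lemma.
\end{proof}

We next isolate finitely many Gaussian coordinates in each cell. Let
$L=L_\ell+1$, and let $e_1,\dots,e_L$ be orthonormal polynomials on $[0,1]$.
Rescale the increments of $Y$ in cell $r$ to a standard Wiener process
$Y^{(r)}$ on $[0,1]$. Let $G_r\in\R^L$ consist of the integrals of
$e_1,\dots,e_L$ against its first component, and put
$\eta_r=Y^{(r)}-\tE(Y^{(r)}\mid G_r)$. Then $\eta_r$ is independent of $G_r$.
For $u\in(0,1]$ and $a>0$ define
\begin{equation}\label{eq:chi}
\chi(u,a)=\tE\,\sup_{x\in\R}
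\tP\big(|\zeta^1(t_{r-1}+u\kappa)-x|\le a\ \big|\ M_r,\eta_r\big).
\end{equation}
By scaling, $\chi$ depends on neither $r$ nor $\kappa$.

\begin{lemma}\label{lem:cell}
We have $\int_0^1\chi(u,a)\,du\to0$ as $a\to0$.
\end{lemma}

\begin{proof}
Fix $\eta_r$. Then $M_r=\Phi(G_r)$ for a polynomial map
$\Phi:\R^L\to\R^{L-1}$. The variable $\zeta^1(t_{r-1}+u\kappa)$ is a constant
plus $v(u)\cdot G_r$, where
\[
v_j(u)=\int_0^u\frac{(u-t)^k}{k!}\,e_j(t)\,dt .
\]
Choose a point where $\nabla\Phi$ has maximal rank, and a vector $\xi\ne0$ in
its kernel there. The polynomial $u\mapsto v(u)\cdot\xi$ is nonzero, since its
derivative of order $k+1$ is $\sum_j\xi_je_j$. For all but finitely many $u$,
adjoining the component $v(u)\cdot x$ to $\Phi$ therefore raises the maximal
rank by one.

For such $u$ the constant rank theorem applies near almost every point. It
gives local coordinates in which $v(u)\cdot x$ is one coordinate and $\Phi$
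depends only on the others. By Fubini's theorem, the set
$\{x:v(u)\cdot x=f(\Phi(x))\}$ is null for every Borel function $f$. Taking for
$f$ the location of a largest atom, we see that the conditional law in
\eqref{eq:chi} almost surely has no atoms. The supremum in \eqref{eq:chi} thus
tends to zero almost surely for almost every $u$, and dominated convergence
completes the proof.
\end{proof}

\begin{lemma}\label{lem:many}
For $\rho\in(0,1)$ there are $C_0\ge1$ and $\varepsilon_0\in(0,\rho)$,
independent of $n$ and $N$, with the following property. Let $R$ be a record of
size $n\ge1$ and degree $D$. Select $N_0\ge C_0n\log N$ distinct cells, and in
each selected cell $r$ a time $s_r=t_{r-1}+u_r\kappa$ with
$\chi(u_r,a)\le\varepsilon_0$. Let $\eta$ consist of the $\eta_r$ of the
selected cells and the increments of $Y$ in all other cells. Then, for any
Borel functions $f_r$ of $(R,\bar M,\eta)$, some selected cell satisfies
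\[
\tP\big(|\zeta^1(s_r)-f_r|\le a\big)<\rho .
\]
\end{lemma}

\begin{proof}
Call a selected cell \emph{successful} if $|\zeta^1(s_r)-f_r|\le a$, and let
$\mathcal N$ count these cells. The vector $G$ of all selected $G_r$ is
standard Gaussian in dimension $Q=LN_0$ and is independent of $\eta$. Expansion
in Hermite polynomials shows that, given $\eta$, the record is a polynomial
$\Phi(G)$ of degree at most $D$. Fix $\eta$. For large $C_0$ we may apply
Lemma~\ref{lem:dec} with $\rho/8$.

At most $n$ selected cells have a coordinate in $\mathcal I$. Their rounded
data take at most $N^{Cn}\le e^{CN_0}$ values. Call the other selected cells
\emph{free}. Let $\mathcal A$ be the set of $(y,x_{\mathcal I^c})$ for which
the record value $y$, together with some value of those rounded data, makes at
least $N_*=\lceil\rho N_0/4\rceil$ free cells successful.

Once $y$ and those data are fixed, all $f_r$ are functions of the $M_r$ of the
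free cells. Given these $M_r$ and $\eta$, the variables $\zeta^1(s_r)$ of the
free cells are independent. So all cells in a given set $\mathcal K$ of free
cells succeed with conditional probability at most
$\prod_{r\in\mathcal K}\chi_r$, where $\chi_r$ is the conditional expectation,
given $\eta_r$, of the supremum in \eqref{eq:chi} at $u=u_r$.
Lemma~\ref{lem:dec} now gives
\[
\tP(\mathcal N\ge n+N_*\mid\eta)
\le\frac\rho8+e^{CN_0}\sum_{|\mathcal K|=N_*}\prod_{r\in\mathcal K}\chi_r ,
\]
where we have enlarged the sum to all sets of $N_*$ selected cells. The
$\chi_r$ are independent with means at most $\varepsilon_0$. Hence
\[
\tP(\mathcal N\ge n+N_*)\le\frac\rho8+\big(2e^C\varepsilon_0^{\rho/4}\big)^{N_0}
\le\frac\rho4
\]
for small $\varepsilon_0$. If $C_0$ is large, then $n\le\rho N_0/4$, and so
$\tE\mathcal N\le3\rho N_0/4$. This proves the lemma.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:key}.}
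By Lemma~\ref{lem:nondeg}, there are $\rho>0$ and a set
$\Sigma'\subset\Sigma_m$ with $\mu_m(\Sigma')\ge1-\delta_0/4$ such that
\[
\tP(|J_{j1}|\ge\rho)\ge2\rho\qquad\text{for }z\in\Sigma',\ 1\le j\le m .
\]
Take $C_0$ and $\varepsilon_0$ from Lemma~\ref{lem:many}, and set
$C_1=2mC_0(3\,m!/\delta_0)^{1/m}$. Let $u(\tau)$ be the relative position of
$\tau$ in its cell. Each $\tau_j$ has density at most $m/T$. By
Lemma~\ref{lem:cell} we can therefore fix $a>0$ such that, for every $N$,
\[
\mu_m\{\chi(u(\tau_j),a)>\varepsilon_0\text{ for some }j\}
\le\frac{m^2}{\varepsilon_0}\int_0^1\chi(u,a)\,du\le\frac{\delta_0}4 .
\]

Suppose no $c$ and $N_1$ have the stated property. Then there is a sequence of
admissible $(N,\mathcal Z,\hat F)$ with $N\to\infty$ along which
$\kappa^{-\gamma}(\Psi(p^z)-\hat F)1_{\mathcal Z}\to0$ in measure. Define
\[
f_j(z)=\frac1{\bar J_{j1}}\Big(\kappa^{-\gamma}(\hat F-\bar F)
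-\sum_{(j',i)\ne(j,1)}\bar J_{j'i}\,\zeta^i(\tau_{j'})\Big),
\]
with $f_j(z)=0$ if $\bar J_{j1}=0$. By Lemma~\ref{lem:lin}, the difference
$f_j(z)-\zeta^1(\tau_j)$ tends to zero in measure on
$\{z\in\mathcal Z,\ |J_{j1}|\ge\rho\}$. Far enough along the sequence there is
thus a set $\mathcal Z'\subset\mathcal Z$ with
$\mu_m(\mathcal Z')\ge\delta_0/3$ on which the jumps lie in distinct cells and
\begin{equation}\label{eq:good}
\chi(u(\tau_j),a)\le\varepsilon_0,\qquad
\tP\big(|f_j(z)-\zeta^1(\tau_j)|\le a\big)\ge\rho,\qquad 1\le j\le m .
\end{equation}

In case (a), take $z\in\mathcal Z'$ and let $r$ be the cell of $\tau_1$. Then
$f_1(z)$ is a function of $M_r$, $\eta_r$ and the increments in the other
cells. By \eqref{eq:chi}, the probability in \eqref{eq:good} is at most
$\varepsilon_0<\rho$. This is a contradiction.

In case (b), some class meets $\mathcal Z'$ in a set $\mathcal Z''$ of measure
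at least $\delta_0/(3\Theta^m)$. Let $R$ be the record of this class. Let $n_j$
be the number of cells visited by $\tau_j$ as $z$ ranges over $\mathcal Z''$.
Since $\mu_m(\mathcal Z'')\le m!\prod_j(n_j/N)$, some $j$ satisfies
\[
n_j\ge\Big(\frac{\delta_0}{3\,m!}\Big)^{1/m}\frac N\Theta\ge2mC_0\,n\log N .
\]
For each of these $n_j$ cells $r$, choose $z_r\in\mathcal Z''$ whose $j$th jump
lies in cell $r$. Join two of the cells $r,r'$ by an edge if another jump of
$z_r$ lies in cell $r'$. This graph has at most $(m-1)n_j$ edges. By Tur\'an's
theorem it has an independent set of size
$N_0\ge n_j/(2m-1)\ge C_0n\log N$.

Select the cells of this set. For a selected $r$, the other jumps of $z_r$ lie
in cells that are not selected, and $\eta$ determines $Y^2,\dots,Y^q$. So all
the variables $\zeta^i(\tau_{j'})$ subtracted in $f_j(z_r)$ are functions of
$\eta$. Hence $f_j(z_r)$ is a function of $(R,\bar M,\eta)$, and
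\eqref{eq:good} contradicts Lemma~\ref{lem:many}. \hfill$\square$

\subsection{The optimal orders}

We can now give the two main results. In both, $\varphi$ belongs to the dense
set of Theorem~\ref{thm:key}, and $F$ is either of the statistics given by
\eqref{eq:Psi}.

\begin{theorem}\label{thm:grid}
Assume \textbf{H1}--\textbf{H3} and fix any weight $\ell$. There is $c>0$ such
that, for all large $N$, every Borel function $\hat F$ of $Z$ and of the
iterated integrals of weight at most $\ell$ on the uniform grid satisfies
\[
P\big(|F-\hat F|>c\kappa^{k+1/2}\big)\ge c,
\]
and the same holds under $\tP$. For $\ell\ge2k+1$, the smallest errors
\eqref{eq:errors} obtainable from these data lie between two positive multiples
of $\kappa^{k+1/2}$.
\end{theorem}

\begin{proof}
Increasing $\ell$ only adds data, so we may assume $\ell\ge2k+2$ in the lower
bound. Apply Theorem~\ref{thm:key}(a) with $m=1$ and $\mathcal Z=\Sigma_1$, and
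multiply by $\tP(Z_T=1)$. Since $\tP\ll P$, events whose $\tP$-probability is
bounded below also have $P$-probability bounded below. Pairing $\hat p$ or
$\hat\pi$ with $\varphi$ gives the lower bounds for \eqref{eq:errors}. The
upper bounds are Theorem~\ref{thm:upper}(a).
\end{proof}

Fix one of the two errors \eqref{eq:errors}. Let $e_n(\theta,D)$ be its infimum
over all approximations with records of size $n$ and degree $D$ and a notice of
entropy at most $\theta\log_2n$. Let $e_n^{\rm fix}(\theta,D)$ be the infimum
when the notice takes at most $n^\theta$ values.

\begin{theorem}\label{thm:main}
Assume \textbf{H1}--\textbf{H3}, and fix $\theta\ge0$ and an integer $D$. As
$n\to\infty$, the following hold.
\begin{itemize}
\item[(a)] If $D\ge(2k+1)(1+\theta/\nu)$, then
$e_n(\theta,D)=n^{-(k+1/2)(1+\theta/\nu)+o(1)}$.
\item[(b)] If $D\ge2k+1$, then $e_n^{\rm fix}(\theta,D)=n^{-(k+1/2)+o(1)}$.
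\item[(c)] If $D\ge2k+1$, then
$c\,(n\log n)^{-(k+1/2)}\le e_n(0,D)\le Cn^{-(k+1/2)}$.
\end{itemize}
The lower bounds hold for every fixed $D$. With $o(1)$ replaced by any fixed
negative number, they also hold for $|F-\hat F|$ with probability bounded away
from zero, under both $P$ and $\tP$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, with a constant notice in
(b) and (c).

For the lower bounds, suppose that the notice takes at most $\Theta^m$ values
on a set $\mathcal Z\subset\Sigma_m$ with $\mu_m(\mathcal Z)\ge\delta_0$, where
$\Theta=n^\vartheta$ and $m,\delta_0,\vartheta$ are fixed. For a large constant
$C_2$ and all large $n$, the integer $N=\lceil C_2\Theta\,n\log n\rceil$
satisfies $N\ge C_1\Theta\,n\log N$. Theorem~\ref{thm:key}(b) then gives
\begin{equation}\label{eq:final}
\tP\big(|F-\hat F|>c\,(n^{1+\vartheta}\log n)^{-\gamma}\big)\ge c .
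\end{equation}
As in the previous proof, this passes to $P$ and to the errors
\eqref{eq:errors}. For (c), take $m=1$ and $\vartheta=0$. For (b), take
$\mathcal Z=\Sigma_m$ and $\vartheta=\theta/m$, with $m$ arbitrarily large.

It remains to prove (a) for $\theta>0$. Fix $\varepsilon>0$ and let
$\vartheta=(1+\varepsilon)\theta/\nu$. Choose $m_0$ such that
\[
\delta_1:=E(Z_T;\,Z_T\le m_0)-\frac{\nu}{1+\varepsilon}>0 .
\]
Let $\iota(z)=-\log_2P(\mathsf s(Z)=\mathsf s(z))$, so that
$E\iota(Z)\le\theta\log_2n$. Consider the event
\[
\mathcal G=\{1\le Z_T\le m_0,\ \iota(Z)\le Z_T\,\vartheta\log_2n\}.
\]
The entropy bound implies
\[
\theta\log_2n\ge\vartheta\log_2n\cdot E(Z_T;\,Z_T\le m_0,\ \mathcal G^c).
\]
It follows that $E(Z_T;\mathcal G)\ge\delta_1$. So
$P(\mathcal G,\,Z_T=m)\ge\delta_1/m_0^2$ for some $1\le m\le m_0$.

Since $\lambda$ is bounded, the law of $Z$ under $P$ has a bounded density with
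respect to $\mu_m$ on $\Sigma_m$. The part $\mathcal Z$ of $\mathcal G$ in
$\Sigma_m$ therefore has $\mu_m(\mathcal Z)\ge\delta_0$, with $\delta_0>0$
independent of $n$ and of the notice. Each value of the notice on $\mathcal Z$
has probability at least $\Theta^{-m}$, so there are at most $\Theta^m$ such
values. Thus \eqref{eq:final} holds, with the smallest of the constants for
$m\le m_0$. As $\varepsilon$ is arbitrary, (a) follows.
\end{proof}

\section{Examples}\label{sec5}

In this section we compute the index for three kinds of models. In the first
two, $K_1$ is a multiplication operator. By Lemma~\ref{lem:generic}, the
theorems then apply to every strictly positive Schwartz density $p_0$, for
instance a Gaussian one.

\medskip\noindent\textbf{Example 1.}
We have $[\lambda,B_i]=\beta_i\cdot\nabla\lambda$. Hence $k=0$ exactly when
$b\sigma^T\nabla\lambda\not\equiv0$. If $b=0$, then
$[\Lambda_1,B_i]=-\nabla h_i^T\sigma\sigma^T\nabla\lambda$, and $k=1$ unless
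all these functions vanish identically.

Take the scalar model
\[
dX_t=dW_t,\qquad dY_t=e^{-X_t^2}dt+b\,dW_t+\sqrt{1-b^2}\,d\tilde W_t,\qquad
\lambda(x)=2+\sin x,
\]
with $|b|<1$. It also satisfies the assumptions of \cite{ZZCC}. For every
$b\ne0$ the optimal order on uniform grids is $\frac12$. Neither exact jump
times nor iterated integrals of $Y$ of any fixed length over the cells improve
it. Order one requires a notice of entropy $(\nu+o(1))\log_2n$. For $b=0$ the
optimal order on uniform grids is $\frac32$. If $\lambda$ is replaced by a
constant, then $k=\infty$ and every order is attainable. So the half order
barrier needs both the correlation and the jumps.

\medskip\noindent\textbf{Example 2.}
Every index $k\ge1$ occurs. Let $d=k$, $q=1$, $\sigma=I$, $b=0$, $\tilde b=1$,
and
\[
g_j(x)=\sin x_{j+1},\qquad h(x)=\sin x_d,\qquad \lambda(x)=2+\sin x_1,
\]
with the convention $x_{d+1}=0$. Then
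$A=\frac12\Delta-\sum_j\sin x_{j+1}\,\partial_j+1-\lambda-\frac12h^2$. For
$1\le j\le d$ we have
\[
\Lambda_j=-\cos x_1\cdots\cos x_j\,(\partial_j-\sin x_{j+1})+\mathcal R_j,
\]
where $\mathcal R_j$ involves only $x_1,\dots,x_j$ and
$\partial_1,\dots,\partial_{j-1}$. This is direct for $j=1$. In the induction
step, the new leading term comes from the commutator of $\sin x_{j+1}$ with
$\frac12\partial_{j+1}^2-\sin x_{j+2}\,\partial_{j+1}$, and all other terms
belong to $\mathcal R_{j+1}$. Thus $[\Lambda_j,h]=0$ for $j<d$, while
$[\Lambda_d,h]=-\cos x_1\cdots\cos x_{d-1}\cos^2x_d\ne0$.

\medskip\noindent\textbf{Example 3.}
The condition on $p_0$ in \textbf{H3} cannot simply be dropped. Let $d=3$,
$q=1$, $g=h=0$, $\lambda=2+\sin x_1$, and
\[
\beta=e^{-|x|^2}(0,-x_3,x_2)^T,\qquad \sigma=(I,\sqrt2\beta),\qquad
b=(0,0,0,2^{-1/2}),\qquad \tilde b=2^{-1/2}.
\]
Then $k=1$ and $K_1=\cos x_1\,(\partial_1\beta)\cdot\nabla$. The operators
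$B_0$ and $\lambda$ preserve invariance under rotations about the $x_1$-axis,
and $B_1$ annihilates invariant functions. For an invariant $p_0$ the filter
therefore does not depend on $Y$.

\section{Conclusion and discussion}

We studied approximations of a filter that know the jump times exactly and see
the continuous observation through polynomial functionals. Under
\textbf{H1}--\textbf{H3}, the optimal order is $k+\frac12$ if the functionals
are chosen in advance. It is $(k+\frac12)(1+\theta/\nu)$ if they are chosen
after a notice of entropy $\theta\log_2n$ and their degree is large enough. In
particular, when the intensity varies along the common noise, any such
approximation of order higher than the $\frac12$ of \cite{ZZCC} must let the
jumps influence what is recorded about $Y$.

Our bounds count data and do not count arithmetic operations. They require a
fixed degree and do not cover functionals chosen from earlier values of $Y$. We
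do not know whether the logarithm in Theorem~\ref{thm:main}(c) can be removed
for general records; Theorem~\ref{thm:grid} removes it on uniform grids.
Coefficients that depend on $Y$, which are allowed in \cite{ZZCC}, are also not
treated here.

\end{document}
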